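# The Price of Matching the Ideal SGD Step Size

Claude

*Autonomous unpublished manuscript*

## Abstract

With an ideally tuned step size, the error bound of stochastic gradient descent (SGD) on a convex function scales with the gradient norms along its own trajectory. Carmon and Hinder obtain a bound of this form without knowing the distance to the optimum, at a double-logarithmic cost, but with the gradient norms of a step size that their algorithm selects. We determine the cost of matching the ideally tuned $T$-step bound itself, over a geometric grid of step sizes, when the distance is known only up to a factor $\rho$. With $T$ queries for exact values and subgradients in high dimension, the best achievable loss factor is $\Theta(\min\{\log 2\rho,\,T\})$. With $T$ queries for unbiased stochastic gradients of known maximum norm, and $\rho,T\ge36$, it is $\min\{\sqrt\rho,\sqrt T\}$ up to logarithmic factors. The latter lower bound is one-dimensional, and it holds even though the benchmark includes the usual low-order term in the maximum norm. Both lower bounds apply to all randomized algorithms.

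## 1 Introduction

The error of SGD is governed by the gradients it actually meets. Suppose that a convex function has a minimizer within distance $D$ of the initial point. Let $G_T(\eta)$ be the sum of the squared gradient norms seen in $T$ steps of size $\eta$. The average iterate then has expected error at most

$$\frac{D^2}{2\eta T}+\frac{\eta\,\mathbb E G_T(\eta)}{2T}.\tag{1}$$

The two terms balance when $\eta=D/\sqrt{\mathbb EG_T(\eta)}$, the *ideal step size* of Carmon and Hinder [2, Section 2]. The resulting bound $D\sqrt{\mathbb EG_T(\eta)}/T$ can be far below the worst-case rate $LD/\sqrt T$ for gradients of norm at most $L$.

The same work shows that knowledge of $D$ is almost unnecessary. If $D$ is only known to lie in $[1,\rho]$, bisection on the step size gives error $D\sqrt{G_T(\eta')}/T$, up to double-logarithmic factors and low-order terms. Here $\eta'$ is a step size found by the bisection. The choice of $\eta'$ is immaterial once we bound $G_T$ by $L^2T$. In general, however, $G_T$ is not monotone, and the balance equation can have several approximate solutions of very different quality. It is natural to ask whether a better search, or an entirely different algorithm, attains the bound that we could have secured by knowing $D$.

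We show that no algorithm does so at a double-logarithmic cost. Let $\mathcal E_T$ be the bound $D^2/(\eta T)$ at the largest power of two $\eta$ that does not exceed its own ideal value; Section 2 gives the precise definition. If $D$ is known and gradients are exact, $2T+1$ queries suffice for error $\mathcal E_T$. If $D$ is unknown, we call the smallest factor by which an algorithm with $B$ queries can guarantee to approximate $\mathcal E_T$ the *price* of matching it.

With exact values and subgradients, and for $B\le T\log 2\rho$, the price is

$$\Theta\left(\min\left\{\frac{T\log 2\rho}{B},\ T\right\}\right).$$

Consequently, matching the tuned bound up to a constant takes $\Theta(T\log 2\rho)$ queries. This is the cost of trying every candidate distance, and its dependence on $\rho$ is exponentially worse than that of bisection.

With stochastic gradients the price is polynomial. Here we weaken the benchmark so that it is always at least $LD/T$, the low-order term that also appears in [2]. For $B\ge T$, the price is

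$$\min\left\{\sqrt\rho,\ \frac{T}{\sqrt B}\right\}$$

up to factors polynomial in $\log T$ and $\log\log\rho$, whenever this quantity is at least 6. In particular, for $\rho\ge T$ a constant price requires $\Omega(T^2)$ queries. With that many queries, the *worst-case* rate already matches the benchmark.

The two lower bounds have different causes. With exact gradients, the obstacle is search. We add to Nemirovski's function one chain of small gradients for each candidate distance. Gradient descent enters the chain that corresponds to its step size, and only the chain of the true distance continues to the optimum. The other chains do not reveal whether the step was too large or too small. With stochastic gradients, the obstacle is selection. Two step sizes produce two candidate solutions without seeing any noise, but deciding between them requires measurements in a noisy region that both runs avoid.

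**Paper organization.** The rest of this section covers related work and notation. Section 2 defines the benchmark and attains it when the distance is known. Section 3 treats exact gradients and Section 4 treats stochastic gradients. Longer proofs and a discussion of the scope of the results are in the appendix.

### 1.1 Additional related work

**Gradient-norm adaptivity.** Bounds in terms of observed gradient norms go back to AdaGrad [7, 13]. Parameter-free versions appear in [2, 5, 6, 8]. Each of these involves the gradients that the adaptive method itself observes. Our benchmark involves the gradients that tuned SGD observes.

**Lower bounds for parameter-free optimization.** The closest work is Carmon and Hinder's study of the price of adaptivity [3], from which we take the competitive formulation. Their benchmark is the worst-case rate. For known $L$, they prove stochastic lower bounds of order $\sqrt{\log\rho}$ in expectation and $\sqrt{\log\log\rho}$ with constant probability.

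Polynomial lower bounds are known when the gradient or noise bound is also uncertain [1, 3, 9]. For bounded gradients, the one in [3] comes from rare large gradients and is absorbed by an additive term $LD/T$. Ours holds with $L$ known and with this term granted. Like [3], it tests between two instances whose minimizers lie at very different scales.

For exact gradients, [3] reports no general lower bound on the price of adaptivity. The lower bound in [11] concerns methods whose iterates grow at most exponentially, with budgets of order $\log\rho$. Our exact-gradient bound has neither restriction, though it concerns a more demanding benchmark.

**Grid search.** Guarantees for tuning SGD on a grid appear in [1, 10, 15]. In particular, [10] shows that choosing among the resulting candidates requires care. Our upper bounds are simple forms of grid search, and their role is to show that the lower bounds are tight.

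**Hard instances.** We build on the maximum of orthogonal linear functions [12], and on the standard technique of hiding a chain of directions by drawing them at random in high dimension [4, 14]. The new ingredient is a family of chains that is indexed by the step size and gives no information about the location of the correct index.

### 1.2 Problem setup and notation

We minimize a convex function $f$ over a closed convex set $\mathcal X\subseteq\mathbb R^d$, starting from $x_0=0\in\mathcal X$. Let $x_\star$ be a minimizer closest to $x_0$, and write $f_\star=f(x_\star)$ and $d_0=\|x_\star\|$. We consider two oracles.

- An *exact* oracle returns $f(x)$ and a subgradient that is a fixed function of $x$.
- A *stochastic* oracle returns, using fresh randomness, a vector whose expectation is a subgradient at $x$.

In both cases the returned vectors have norm at most $L$. An *instance* consists of $f$, $\mathcal X$, an oracle, and a number $D\in[1,\rho]$ with $d_0\le D$. An algorithm makes at most $B$ adaptive queries and outputs a point $\hat x$. It may be randomized and may know $\mathcal X,L,\rho,T$ and $B$, but it does not know $D$. Our upper bounds hold for every valid $D$. Our lower bounds use $\mathcal X=\mathbb R^d$ and $D\le 11d_0$.

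SGD with step size $\eta$ iterates $x_{i+1}=\Pi_{\mathcal X}(x_i-\eta g_i)$, where $g_i$ is the vector that the oracle returns at $x_i$. We write $G_t(\eta)=\sum_{i<t}\|g_i\|^2$ and $\bar x_t(\eta)=\frac1t\sum_{i<t}x_i$.

**Additional notational conventions.** Norms are Euclidean, $\log$ has base 2, and $[n]=\{1,\dots,n\}$. A *dyadic* number is an integer power of two. Statement numbers in [2] refer to its arXiv version.

## 2 The tuned error bound

In this section we define the benchmark and show that it is cheap to attain when $D$ is known.

**Definition 1.** Let $b=0$ for an exact oracle and $b=L^2$ for a stochastic oracle. A step size $\eta$ is *stable* for horizon $T$ if

$$\eta^2\,\big(\mathbb EG_T(\eta)+b\big)\le D^2 .$$

Let $\eta_\star$ be the largest stable dyadic step size. The *tuned bound* is $\mathcal E_T=D^2/(\eta_\star T)$.

For an exact oracle we assume $g_0\neq0$, since otherwise $x_0$ is optimal. Then $\eta_\star$ exists, because all small step sizes are stable and all large ones are not. By (1), SGD with step size $\eta_\star$ has expected error at most $\mathcal E_T$. Since $2\eta_\star$ is not stable,

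$$\mathcal E_T\le \frac{2D\sqrt{\mathbb EG_T(2\eta_\star)+b}}{T}.$$

The tuned bound therefore has the same form as the guarantees in [2, Theorems 1 and 2]. Stability of $\eta_\star$ also gives

$$\mathcal E_T\ge \frac{D\|g_0\|}{T}\ \ \text{(exact oracle)},\qquad \mathcal E_T\ge\frac{LD}{T}\ \ \text{(stochastic oracle)}.\tag{2}$$

In both cases $f(x_0)-f_\star\le T\mathcal E_T$, so the price never exceeds $T$.

Even when $D$ is known, bisection need not find $\eta_\star$, because the stable step sizes need not form an interval. We instead try step sizes in decreasing order and stop each run when it ceases to be stable. This is a form of the doubling argument behind adaptive step sizes.

> **Algorithm 1: Sweep$(R,t)$**
>
> 1. Let $\eta$ be the largest dyadic number not exceeding $R/\|g_0\|$, and let $A=0$.
> 2. While $\eta t>A$:
>    - Run gradient descent from $x_0$ to find the largest $\tau\le t$ with $\eta^2G_\tau(\eta)\le R^2$.
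>    - If $\eta\tau>A$, set $A\leftarrow\eta\tau$ and $z\leftarrow\bar x_\tau(\eta)$.
>    - Set $\eta\leftarrow\eta/2$.
> 3. Return $z$.

**Proposition 1.** *For an exact oracle, Sweep$(R,t)$ makes at most $2t$ queries besides the one at $x_0$. If $R\ge D$, then for every $T$ its output satisfies*

$$f(z)-f_\star\le\frac{D^2+R^2}{2D^2}\,\max\left\{1,\frac Tt\right\}\mathcal E_T .$$

Taking $R=D$ and $t=T$ gives error at most $\mathcal E_T$ with $2T+1$ queries. Any larger cost is thus due to not knowing $D$.

### 2.1 Proof of Proposition 1

Every run has $\tau\ge1$, so $A$ is positive after the first run and the loop terminates. Let $A$ denote its final value, and let $\eta_{\rm last}$ be the last step size tried. The loop condition and $\tau\le t$ give $A\le\eta_{\rm last}t$. A run with step size $\eta$ uses at most $\tau\le A/\eta$ new queries. Summing the geometric series bounds the total by $2A/\eta_{\rm last}\le2t$.

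Now let $R\ge D$. Then $\eta_\star\le R/\|g_0\|$. If the sweep tries $\eta_\star$, that run has $\tau\ge\min\{t,T\}$. Otherwise $\eta_\star\le\eta_{\rm last}/2$, and the termination condition gives $A\ge\eta_\star t$. In either case $A\ge\eta_\star\min\{t,T\}$. Applying (1) to the run that produced $z$ gives $f(z)-f_\star\le(D^2+R^2)/(2A)$, and the claim follows. ∎

## 3 The price for exact gradients

In this section we show that running Algorithm 1 once for each candidate distance is optimal. We construct the hard instances (Section 3.1), show that every algorithm fails on most of them (Section 3.2), and state the matching bounds (Section 3.3).

### 3.1 One chain for every step size

Fix $B\in\mathbb N$ and $\rho\ge1$, and set

$$n=1+\lfloor\log_4\rho\rfloor,\quad s=1+\left\lceil\frac{4B}{n}\right\rceil,\quad m=\left\lceil\frac{B+1}{s}\right\rceil,\quad M=2sm,\quad\gamma=\frac1{\sqrt{8m}} .$$

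For $k\in[n]$, define a distance, a depth, a step size threshold and an offset by

$$D_k=4^{k-1},\qquad h_k=\frac{D_k}{10\sqrt M},\qquad\theta_k=2mh_k,\qquad\mu_k=\frac{\gamma^2}{n}\sum_{j\le k}\theta_j .$$

Let $\delta=\mu_1/6$. Since $\mu_1=h_1/(4n)$, we have $\delta\le h_1/24$.

The construction uses a family $\mathcal V$ of orthonormal vectors of two kinds:

- vectors $\xi_{i,j}$ for $0\le i<2s$ and $j\in[m]$, which we view as $2s$ groups of size $m$;
- *keys* $p_0$ and $p_{k,i}$ for $k\in[n]$ and $1\le i<2s$.

Let $a_i=\frac1m\sum_{j}\xi_{i,j}$ be the average of group $i$, so that $\|a_i\|^2=1/m$. Define the following *pieces*:

$$\begin{aligned}
N_{i,j}(x)&=\langle\xi_{i,j},x\rangle-\delta,\\
W(x)&=2\|x\|-3\rho,\\
P_0(x)&=\langle a_0+\gamma p_0,\,x\rangle,\\
P_{k,1}(x)&=\langle a_1+\gamma p_{k,1}-\tfrac{k}{n}\gamma p_0,\,x\rangle-\mu_k,\\
P_{k,i}(x)&=\langle a_i+\gamma p_{k,i}-\gamma p_{k,i-1},\,x\rangle-\mu_1\qquad(2\le i<2s).
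\end{aligned}$$

We call $P_{k,1},P_{k,2},\dots$ the $k$-th *chain*. Let $f_\circ$ be the maximum of $W$, $P_0$, all $N_{i,j}$, and all $P_{k,i}$ with $i<s$. Thus $f_\circ$ contains the first half of every chain. For $J\in[n]$, the hard function adds the second half of chain $J$ and a constant piece:

$$f_J(x)=\max\Big\{f_\circ(x),\ \max_{s\le i<2s}P_{J,i}(x),\ -h_J\Big\}.$$

The oracle returns the function value and the gradient of the first maximal piece in a fixed order. The radius of the instance is $D=D_J\in[1,\rho]$.

The maximum of the $N_{i,j}$ is Nemirovski's function. Minimizing it requires progress along all $M$ vectors $\xi_{i,j}$, and each of its gradients reveals only one of them. A chain piece reveals the average of a whole group and has a gradient of norm about $1/\sqrt m$. However, an average never exceeds a maximum, so a chain piece can be active only with the help of a key. Each gradient step along a chain moves the iterate along the key that activates the next piece. The length of the first step determines which chain is entered.

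**Lemma 1.** *The function $f_J$ is convex and 2-Lipschitz, with minimum $-h_J$ and $D_J/11\le d_0\le D_J/10$. For every $\eta\in(\theta_J,4\theta_J)$, gradient descent reaches a minimizer after $2s$ steps, $f_J$ is differentiable at all its iterates, and $\eta$ is stable for every horizon. Consequently, for every $T$,*

$$\mathcal E_T\le\frac{100\,s\,h_J}{T}.$$

The proof is in Appendix A.1. The good step sizes fill an interval of ratio 4, so the lower bound does not depend on the particular choice of the dyadic grid.

### 3.2 Chains must be explored one at a time

We now draw $\mathcal V$ at random. Write $\mathbb R^d$ as an orthogonal sum of $|\mathcal V|$ copies of $\mathbb R^{d'}$, and draw each vector independently and uniformly from the unit sphere of its own copy. We take

$$\epsilon=\frac{\delta}{6\rho},\qquad d'=B+\left\lceil\frac{12|\mathcal V|(B+1)}{\epsilon^2}\right\rceil,$$

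so that $d$ is polynomial in $B$ and $\rho$.

Consider an algorithm interacting with $f_\circ$. Let $z_1,\dots,z_B$ be its queries and $z_{B+1}$ its output. We say that a query *exposes* $v\in\mathcal V$ if $v$ occurs in the formula for the returned gradient, including through an average $a_i$. The next lemma is the standard fact that unexposed vectors cannot be guessed. We prove it in Appendix A.2.

**Lemma 2.** *With probability at least $11/12$, the following holds for all $\ell\le B+1$ and $v\in\mathcal V$. If none of $z_1,\dots,z_{\ell-1}$ exposes $v$, then $|\langle v,z_\ell\rangle|\le\epsilon\|z_\ell\|$.*

The following lemma is the main step of the lower bound.

**Lemma 3.** *On the event of Lemma 2, at least $3n/4$ indices $J\in[n]$ have the following property. When the algorithm is run on $f_J$ with the same random seed, it makes the same queries as on $f_\circ$, and its output satisfies $f_J(z_{B+1})\ge-2\delta$.*

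*Proof.* Every affine piece has a gradient of norm at most $3/2$ and a nonpositive constant term. Hence, if $\|z_\ell\|>6\rho$, then $W(z_\ell)>\frac32\|z_\ell\|$ is positive and exceeds every other piece of every $f_J$. Such a query exposes nothing and has the same answer for $f_\circ$ and $f_J$. Such an output has positive value.

It remains to consider points $z=z_\ell$ with $\|z\|\le6\rho$. For these, $|\langle v,z\rangle|\le\delta$ for every $v$ that was not exposed earlier. Write $N(z)=\max_{i,j}N_{i,j}(z)$, and note that $\langle a_i,z\rangle\le N(z)+\delta$ for all $i$. If $i\ge2$ and neither $p_{k,i-1}$ nor $p_{k,i}$ was exposed earlier, then

$$P_{k,i}(z)\le N(z)+\delta+2\gamma\delta-6\delta<N(z).\tag{3}$$

By (3) and induction, the exposed keys of each chain form a prefix $p_{k,1},\dots,p_{k,c}$, and a query lengthens at most one prefix, by at most one key. Exposing $p_{k,s-1}$ therefore takes at least $s-1\ge4B/n$ queries that are answered by chain $k$. This can happen for at most $n/4$ chains. Let $J$ be any other index.

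The chain pieces of $f_\circ$ involve only the groups $i<s$. Each query thus exposes at most one of the $sm\ge B+1$ vectors $\xi_{i,j}$ with $i\ge s$, and one of these vectors is never exposed. It follows that

$$N(z)\ge-2\delta>-h_J .\tag{4}$$

No key $p_{J,i}$ with $i\ge s-1$ is ever exposed, so (3) applies to all the pieces $P_{J,i}$ with $i\ge s$. Together with (4), this shows that every piece of $f_J$ that is absent from $f_\circ$ lies strictly below $f_\circ(z)$. The two oracles therefore give the same answer to each query, and by induction the two interactions coincide. The bound on the output is (4). ∎

### 3.3 Matching bounds for exact gradients

Combining these lemmas gives the first main result.

**Theorem 1.** *For every $B\in\mathbb N$ and $\rho\ge1$ there is a dimension $d=\mathrm{poly}(B,\rho)$ with the following property. For every randomized algorithm that makes $B$ queries to an exact oracle on $\mathbb R^d$, there is an instance with $L=2$ and $D\le11d_0$ on which, with probability at least $2/3$,*

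$$f(\hat x)-f_\star\ \ge\ \frac1{2000}\min\left\{\frac{T\log2\rho}{B},\,T\right\}\mathcal E_T\quad\text{for all }T,\qquad\text{and}\qquad f(\hat x)-f_\star\ \ge\ \frac{Ld_0}{8\sqrt B}.$$

For the upper bound, we run Sweep for each dyadic candidate radius and use function values to pick the best result.

**Theorem 2.** *There is a deterministic algorithm that takes only $B$ and $\rho$ as parameters, makes at most $B$ queries to an exact oracle, and on every instance satisfies*

$$f(\hat x)-f_\star\ \le\ 30\min\left\{\max\left\{1,\frac{T\log2\rho}{B}\right\},\,T\right\}\mathcal E_T\quad\text{for all }T.$$

Appendices A.3 and A.4 contain the proofs. The two theorems match up to a constant factor for all $B\le T\log2\rho$.

To compare with [2, Theorem 1], take $B=T$ and $\log 2\rho\le T$. On the hard instance, tuned gradient descent certifies error $O(Ld_0/(\sqrt T\log2\rho))$. Yet the second inequality of Theorem 1 says that the algorithm improves on the worst-case rate $Ld_0/\sqrt T$ by at most a constant factor. The step size $\eta'$ in the guarantee of [2] therefore cannot be replaced by the ideally tuned one at a double-logarithmic cost, for that algorithm or any other.

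## 4 The price for stochastic gradients

In this section we show that noise raises the price from logarithmic to polynomial. Section 4.1 describes the hard instances, Section 4.2 gives a selection rule for grid search, and Section 4.3 states the resulting bounds.

### 4.1 Two quiet runs and a noisy region between them

Let $L=1$ and $\mathcal X=\mathbb R$. Suppose that $\kappa=\min\{\sqrt\rho,\,T/\sqrt B\}\ge6$, and set

$$R=\frac\rho7,\qquad\sigma=\frac1{2T},\qquad\varepsilon=\frac{\kappa}{10T}.$$

Then $R\ge4$ and $\sigma\le\varepsilon\le1/(10\sqrt B)$. We define two oracles, which differ only on the interval $[1,R)$.

| Query | Instance 1 ($D=1$) | Instance 2 ($D=\rho$) |
|---|---|---|
| $x\le0$ | $-1$ | $-1$ |
| $0<x<1$ | $-\varepsilon$ | $-\varepsilon$ |
| $1\le x<R$ | $\pm1$ with mean $\sigma$ | $\pm1$ with mean $-\varepsilon$ |
| $x\ge R$ | $\sigma$ | $\sigma$ |

In each instance the mean answer is nondecreasing in $x$, so it is a subgradient of a convex function, namely its integral. The unique minimizer is $1$ in instance 1 and $R$ in instance 2.

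A small step size keeps SGD to the left of the noisy interval. A large step size jumps over it and stays to the right.

**Lemma 4.** *In instance 1, $\mathcal E_T\le\kappa/T$. In instance 2, $\mathcal E_T\le49R/(2T)$.*

*Proof.* In instance 1, let $\eta\le1/(2+\varepsilon T)$. Then $x_i=\eta+(i-1)\eta\varepsilon\in(0,1)$ for $1\le i\le T$. Hence $G_T(\eta)+L^2\le2+\varepsilon^2T\le(2+\varepsilon T)^2$, and $\eta$ is stable. It follows that

$$\mathcal E_T\le\frac{2(2+\varepsilon T)}{T}=\frac{4+\kappa/5}{T}\le\frac\kappa T .$$

In instance 2, let $\eta\in[2R,4R]$. Then $x_i=\eta-(i-1)\eta\sigma\ge\eta/2\ge R$ for $1\le i\le T$. Hence $G_T(\eta)+L^2\le3$, and $\eta$ is stable because $48R^2\le\rho^2$. The interval contains a dyadic number, so $\mathcal E_T\le\rho^2/(2RT)=49R/(2T)$. ∎

Both runs in this proof are deterministic, so it makes no difference whether Definition 1 uses the expectation of $G_T$ or a quantile. Each run also behaves identically in the two instances. The difficulty lies entirely in choosing which run to trust.

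### 4.2 Choosing among runs without knowing the distance

For the upper bound we attach to each run a computable error bound that is affine in the unknown distance. For $t\in\mathbb N$ and $q\in(0,1)$, let $C=\log\big(60\log^2(6t)/q\big)$. For a run of $t$ steps of size $\eta$, define

$$w=32\,\eta\sqrt{CG_t(\eta)+C^2L^2},\qquad y=\|x_t-x_0\|+w,\qquad e_\eta(u)=\frac{y\,(u+y)}{\eta t}.$$

**Lemma 5.** *For a stochastic oracle and any fixed $\eta>0$, with probability at least $1-q$,*

$$f(\bar x_t(\eta))-f_\star\le e_\eta(d_0)\qquad\text{and}\qquad y\le2d_0+2w .$$

The lemma follows from the concentration bound and the refined SGD inequality of [2]; see Appendix B.1.

Our selection rule picks the run that minimizes $e_\eta(\sqrt\rho)$. It rests on the inequality

$$e_\eta(u)\le\max\{1,u/v\}\,e_\eta(v)\qquad\text{for all }u,v>0.\tag{5}$$

By (5), evaluating the bounds at $\sqrt\rho$ instead of $D$ loses at most a factor of $\sqrt\rho$.

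### 4.3 Matching bounds for stochastic gradients

We can now state the second main result and its converse. The proofs are in Appendices B.2 and B.3.

**Theorem 3.** *Suppose that $\kappa=\min\{\sqrt\rho,\,T/\sqrt B\}\ge6$. For every randomized algorithm that makes $B$ queries to a stochastic oracle on $\mathbb R$, there is an instance with $L=1$ and $D\le7d_0$ on which, with probability at least $2/5$,*

$$f(\hat x)-f_\star\ \ge\ \frac{\kappa}{490}\,\mathcal E_T .$$

**Theorem 4.** *Let $\Lambda=\log(4\rho T)$. There is an algorithm that, given $L$, $\rho$ and $T$, makes at most $T$ queries to a stochastic oracle and on every instance satisfies, with probability at least $2/3$,*

$$f(\hat x)-f_\star\ \le\ O\big(\sqrt\rho\;\Lambda\log^2\Lambda\big)\,\mathcal E_T .$$

Theorem 4 matches the first term of $\kappa$, and the algorithm of [2] matches the second. Indeed, apply [2, Theorem 2] with budget $B$, failure probability $1/3$ and initial step size $1/(LB)$, and bound all gradient norms by $L$. This gives error $O(\lambda^2LD/\sqrt B)$, where $\lambda=\log\log(4\rho B)$. By (2), this error is $O(\lambda^2T/\sqrt B)\,\mathcal E_T$.

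Hence, for $B\ge T$ and $\kappa\ge6$, the price at success probability $2/3$ is $\kappa$ up to factors polynomial in $\log T$ and $\log\log\rho$. Up to these factors, extra queries do not help until $B$ reaches $T^2/\rho$. Beyond that point, the price is what the worst-case rate already gives.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Write $h=h_J$ and $D=D_J=10h\sqrt M$. The gradients of $P_0$ and $P_{k,i}$ have squared norm at most $1/m+2\gamma^2=5/(4m)$. So $f_J$ is a maximum of 2-Lipschitz convex functions. Note also that $W(x)\le-\rho<-h$ whenever $\|x\|\le D$.

**The minimum.** The point $-h\sum_{i,j}\xi_{i,j}$ has norm $D/10$, and every piece is at most $-h$ there. Hence the minimum is $-h$ and $d_0\le D/10$. At any minimizer, $\langle\xi_{i,j},x\rangle\le-h+\delta\le-\frac{23}{24}h$ for all $i,j$. Hence $d_0\ge\frac{23}{240}D\ge D/11$.

**The trajectory.** Fix $\eta\in(\theta_J,4\theta_J)$, that is, $2h<\eta/m<8h$. Then

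$$\eta^2\cdot2s\cdot\frac5{4m}\le160\,smh^2=80h^2M\le D^2 .\tag{6}$$

We show by induction that

$$x_1=-\eta a_0-\eta\gamma p_0,\qquad x_i=-\eta\sum_{j<i}a_j-\eta\gamma\Big(1-\frac Jn\Big)p_0-\eta\gamma\,p_{J,i-1}\quad(2\le i\le2s).\tag{7}$$

At $x_0=0$ we have $P_0=0$, and all other pieces are negative. This gives $x_1$.

Suppose that (7) holds for some $i\ge1$. Then $\|x_i\|^2\le\eta^2(2s/m+2\gamma^2)\le D^2$ by (6), so $W(x_i)<-h$. All $N_{i',j}(x_i)$ are negative. The inner product of $x_i$ with any key lies in $[-\eta\gamma,0]$. Therefore $P_0$ and all the pieces $P_{k,j}$ with $j<i$ are at most

$$-\frac\eta m+\gamma^2\eta=-\frac{7\eta}{8m}<-h .$$

It remains to compare the pieces $P_{k,j}$ with $j\ge i$, for which $\langle a_j,x_i\rangle=0$. There are three cases.

*Case $i=1$.* The pieces with $j\ge2$ equal $-\mu_1$, and

$$P_{k,1}(x_1)=\frac{\gamma^2\eta k}{n}-\mu_k=\frac{\gamma^2}{n}\sum_{j\le k}(\eta-\theta_j).$$

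The summands are positive for $j\le J$ and negative for $j>J$. So $P_{J,1}$ is positive and is the unique maximal piece. A step along its gradient gives (7) for $i=2$.

*Case $2\le i<2s$.* We have $P_{J,i}(x_i)=\gamma^2\eta-\mu_1>0$, since $\mu_1\le\gamma^2\theta_1<\gamma^2\eta$. Every other piece with $j\ge i$ equals $-\mu_1$. So $P_{J,i}$ is the unique maximal piece. A step along its gradient cancels the $p_{J,i-1}$ component and gives (7) for $i+1$.

*Case $i=2s$.* No piece has $j\ge i$, and all $N_{i',j}(x_{2s})$ equal $-\eta/m-\delta<-h$. The constant $-h$ is the unique maximal piece. Thus $x_{2s}$ is a minimizer and all later gradients vanish.

**The tuned bound.** The maximal piece was unique at every iterate, so $f_J$ is differentiable there. For every $T$ we have $G_T(\eta)\le2s\cdot5/(4m)$, so $\eta$ is stable by (6). The interval $(\theta_J,4\theta_J)$ contains a dyadic number, and therefore

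$$\mathcal E_T\le\frac{D^2}{\theta_JT}=\frac{100h^2M}{2mhT}=\frac{100sh}{T}.\qquad∎$$

### A.2 Proof of Lemma 2

Fix $v\in\mathcal V$. Condition on the algorithm's seed and on all the other vectors. From a query $z$ and the number $\langle v,z\rangle$, we can evaluate every piece at $z$. This determines the value of $f_\circ$, the selected piece, and whether $v$ is exposed. If $v$ is not exposed, it also determines the returned gradient. Hence, up to and including the first query that exposes $v$, each $z_\ell$ is a function of $\langle v,z_1\rangle,\dots,\langle v,z_{\ell-1}\rangle$.

Project these points onto the copy of $\mathbb R^{d'}$ that contains $v$, and apply the Gram–Schmidt process. Whenever a projection adds no new direction, or $v$ has already been exposed, append a new orthonormal direction by a fixed rule. This yields orthonormal vectors $u_1,\dots,u_{B+1}$, where $u_\ell$ is a function of $\langle v,u_1\rangle,\dots,\langle v,u_{\ell-1}\rangle$.

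Conditionally on these $\ell-1$ numbers, the component of $v$ orthogonal to $u_1,\dots,u_{\ell-1}$ is uniform on a sphere of radius at most 1, in a space of dimension at least $d'-B$. This follows by induction from rotational invariance. Therefore $\mathbb E\langle v,u_\ell\rangle^2\le1/(d'-B)$, and Markov's inequality gives

$$\mathbb P\Big(\sum_{\ell\le B+1}\langle v,u_\ell\rangle^2>\epsilon^2\Big)\le\frac{B+1}{(d'-B)\epsilon^2}\le\frac1{12|\mathcal V|}.$$

Outside this event, the Cauchy–Schwarz inequality gives $|\langle v,z_\ell\rangle|\le\epsilon\|z_\ell\|$ for every $z_\ell$ chosen before $v$ is exposed. A union bound over $\mathcal V$ completes the proof. ∎

### A.3 Proof of Theorem 1

Draw $J$ uniformly from $[n]$, independently of $\mathcal V$ and the algorithm's seed. By Lemmas 1–3, with probability at least $\frac{11}{12}\cdot\frac34\ge\frac23$,

$$f_J(\hat x)-f_\star\ge h_J-2\delta\ge\tfrac{11}{12}h_J .\tag{8}$$

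Hence there is a fixed choice of $J$ and $\mathcal V$ for which (8) holds with probability at least $2/3$ over the seed.

Since $n\ge1$ and $2n\ge\log\rho$, we have $3n\ge\log2\rho$. Thus

$$s\le2+\frac{4B}{n}\le18\max\left\{1,\frac{B}{\log2\rho}\right\}.$$

Lemma 1 gives $h_J\ge T\mathcal E_T/(100s)$ for every $T$. Substituting into (8) proves the first inequality, because $\frac{11}{12\cdot1800}\ge\frac1{2000}$.

For the second inequality, $sm\le B+s$ and $s\le4B+1$ imply $M\le12B$. So $h_J\ge d_0/\sqrt M\ge d_0/\sqrt{12B}$. By (8), the error is at least $d_0/(4\sqrt B)=Ld_0/(8\sqrt B)$. ∎

### A.4 Proof of Theorem 2

Let $K=1+\lceil\log\rho\rceil\le2\log2\rho$. If $B<4K$, return $x_0$. By (2), its error is at most $T\mathcal E_T$, and in this case $T\le8T\log(2\rho)/B$.

Otherwise let $t=\lfloor B/(2K)\rfloor-1$, so that $t\ge B/(6K)$ and $t\ge1$. Query $x_0$, run Sweep$(R,t)$ for $R=1,2,4,\dots,2^{K-1}$, and query each output. Return the point of smallest value among these outputs and $x_0$. By Proposition 1, this takes at most $1+K(2t+1)\le B$ queries.

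One of the radii satisfies $D\le R\le2D$. For that radius, Proposition 1 bounds the error by

$$\frac52\max\left\{1,\frac{6KT}{B}\right\}\mathcal E_T\le30\max\left\{1,\frac{T\log2\rho}{B}\right\}\mathcal E_T .$$

Since $x_0$ is a candidate, the error is also at most $T\mathcal E_T$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 5

Let $\Delta_i=g_i-\mathbb E[g_i\mid x_i]$, $d_i=\|x_i-x_\star\|$ and $\bar d_\tau=\max_{i\le\tau}d_i$. We use [2, Proposition 4]. It states that, for gradients bounded by $L$ and with $\alpha=32^2C$ and $\beta=(32CL)^2$, the following holds with probability at least $1-q$ for all $\tau\le t$:

$$\sum_{i<\tau}\langle\Delta_i,x_i-x_\star\rangle\ge-\tfrac14\max\{\bar d_\tau,\eta\sqrt\beta\}\sqrt{\alpha G_\tau(\eta)+\beta}.$$

Note that $w=\eta\sqrt{\alpha G_t(\eta)+\beta}$, so that $\eta\sqrt\beta\le w$ and $\eta^2G_t(\eta)\le w^2/2$. Sum the inequality $d_{i+1}^2\le d_i^2-2\eta\langle g_i,x_i-x_\star\rangle+\eta^2\|g_i\|^2$ over $i<\tau$ and use convexity. On the event above, this gives

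$$d_\tau^2+2\eta\sum_{i<\tau}\big(f(x_i)-f_\star\big)\le d_0^2+\frac{w^2}2+\frac w2\max\{\bar d_t,w\}\qquad\text{for all }\tau\le t.\tag{9}$$

If $\bar d_t>w$, then (9) implies $\bar d_t^2\le d_0^2+w\bar d_t$. In all cases, therefore, $\bar d_t\le d_0+w$. It follows that $y\le d_0+d_t+w\le2d_0+2w$.

Next take $\tau=t$ in (9). As in [2, Lemma 1], we have $d_0^2-d_t^2\le2d_0\|x_t-x_0\|$. By Jensen's inequality,

$$f(\bar x_t(\eta))-f_\star\le\frac{d_0\big(\|x_t-x_0\|+w/4\big)+w^2/2}{\eta t}\le e_\eta(d_0).\qquad∎$$

### B.2 Proof of Theorem 3

Let $\mathbb P_1$ and $\mathbb P_2$ be the laws of the interaction under the two instances of Section 4.1. Only queries in $[1,R)$ distinguish them. The Kullback–Leibler divergence between the answers to such a query, measured in nats, is at most their $\chi^2$ divergence, which equals

$$\frac{(\sigma+\varepsilon)^2}{1-\varepsilon^2}\le\frac{4\varepsilon^2}{0.99}.$$

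By the chain rule and $B\varepsilon^2\le1/100$, we get $\mathrm{KL}(\mathbb P_1\|\mathbb P_2)\le0.041$. Pinsker's inequality bounds the total variation distance by $1/5$. Hence

$$\mathbb P_1(\hat x\ge R/2)+\mathbb P_2(\hat x<R/2)\ge\tfrac45,$$

and one of the two terms is at least $2/5$.

In instance 1, the event $\hat x\ge R/2$ and Lemma 4 imply

$$f(\hat x)-f_\star\ge\sigma\Big(\frac R2-1\Big)\ge\frac{\sigma R}4=\frac{\rho}{56T}\ge\frac{\kappa^2}{56T}\ge\frac\kappa{56}\,\mathcal E_T .$$

In instance 2, the slope is at most $-\varepsilon$ to the left of $R$. So the event $\hat x<R/2$ and Lemma 4 imply

$$f(\hat x)-f_\star\ge\frac{\varepsilon R}2=\frac{\kappa R}{20T}\ge\frac{\kappa}{490}\,\mathcal E_T .\qquad∎$$

### B.3 Proof of Theorem 4

Every $\eta\le D/(L\sqrt{T+1})$ is stable, and every stable $\eta$ is at most $D/L$. Hence $\eta_\star$ belongs to the set $\mathcal H$ of dyadic numbers in $[1/(2L\sqrt{T+1}),\,\rho/L]$. This set has size $K\le2\Lambda$.

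If $T<K$, return $x_0$, whose error is at most $T\mathcal E_T\le2\Lambda\mathcal E_T$. Otherwise let $t=\lfloor T/K\rfloor\ge T/(2K)$ and $q=1/(6K)$, so that $C=O(\log\Lambda)$. Run $t$ steps of SGD for each $\eta\in\mathcal H$. Return $\hat x=\bar x_t(\hat\eta)$, where $\hat\eta$ minimizes $e_\eta(\sqrt\rho)$ over $\mathcal H$.

With probability at least $5/6$, the conclusions of Lemma 5 hold for all the runs. Since $t\le T$, stability and Markov's inequality give $\eta_\star^2G_t(\eta_\star)\le6D^2$ with probability at least $5/6$. Assume that both events occur.

Because also $\eta_\star L\le D$, the run with step size $\eta_\star$ has $w=O(CD)$, and hence $y=O(CD)$. Therefore

$$e_{\eta_\star}(D)=O\left(\frac{C^2D^2}{\eta_\star t}\right)=O(KC^2)\,\mathcal E_T .$$

Using $d_0\le D$, then (5), the choice of $\hat\eta$, and (5) again, we obtain

$$f(\hat x)-f_\star\le e_{\hat\eta}(D)\le\max\Big\{1,\frac D{\sqrt\rho}\Big\}\,e_{\eta_\star}(\sqrt\rho)\le\max\Big\{\frac D{\sqrt\rho},\frac{\sqrt\rho}D\Big\}\,e_{\eta_\star}(D).$$

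The last maximum is at most $\sqrt\rho$ because $1\le D\le\rho$. ∎

## C Additional discussion

### C.1 Relation to the guarantees of bisection

The lower bounds do not conflict with the theorems of [2]. Those theorems control the error through the gradient norms of a run that the algorithm performs, and these norms may be much larger than those of the tuned run. Our results show that this feature cannot be removed. They place no new restriction on adaptivity to the worst-case rate $LD/\sqrt T$.

### C.2 The role of the oracle

Theorem 1 holds with function values, and hence also without them. Theorem 2 uses function values to compare its candidates. We have not determined the exact price when only exact subgradients are available.

Theorem 3 uses the oracle model of [2], which asks only for bounded, unbiased subgradients. Its oracles are not derivatives of convex sample functions, since an answer of $+1$ in the noisy interval exceeds the answer $\sigma$ to its right. Exact subgradients of a convex function are a special case of the convex sample function model, but we leave open whether the price in that model is polynomial.
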